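\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bd}{\mathrm{bd}\,}
\newcommand{\Ker}{\mathrm{Ker}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\so}{\sigma_{\mathrm{obs}}}

\begin{document}

\title{The number of state variables of a (multivariate) linear differential system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}. State is understood here in the sense of Willems' concatenation axiom; the state equations are not required to be of first order. It is shown that every real system of linear constant coefficient PDEs of order $d$, in $q$ unknowns and $n$ independent variables, has a state with at most $qd+n-1$ components. For scalar equations, for square systems that are column reduced or have a hypoelliptic determinant, and for controllable systems with one input, the least number of state variables lies between the McMillan degree $\delta$ and $\delta+n-1$. The upper value is attained for every $n$. For a column elliptic system whose right-hand side is counted among the signals, the least number is found exactly when $n\leq 9$. For such a system and every $n$, it equals $\delta$ if and only if a Hurwitz--Radon condition holds.

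\bigskip

\section{Introduction}

In what follows, $s=(s_1,\ldots,s_n)$ are indeterminates, $S=\R[s]$, and $\U$ is the space of real distributions in the variable $t\in\R^n$. The ring $S$ acts on $\U$ through the partial derivatives $\partial=(\partial_1,\ldots,\partial_n)$. A linear differential system is a set $\B=\Ker R(\partial)\subseteq\U^q$, where $R$ is a matrix over $S$. Its elements are called trajectories.

Our subject is the following question: how many state variables does a linear differential system need?

For $n=1$, the answer is the McMillan degree (see Willems \cite{W1}). For arbitrary $n$, Lomadze \cite{L} looked for the answer among the first order models
\begin{equation}\label{first}
K_1\partial_1x+\cdots+K_n\partial_nx-Lx=Mw
\end{equation}
whose pencil is a direct sum of Jordan pencils (KW-models). He proved that the minimal proper KW-model of a system is unique up to similarity, and he computed its size. For a scalar equation of order $d$, it has
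$$
\frac{nd}{d+1}\binom{n+d}{d}
$$
state variables. If the condition on the pencil is dropped and the equation is irreducible, the determinantal representations of Boralevi et al.\ \cite{B} lower this to $O(d^{n/2})$, for fixed $n\geq2$.

In behavioral theory, however, state is defined by a property of trajectories: two trajectories can be glued along any interface on which their states agree. Willems \cite{W2} formulated this axiom for PDEs. By linearity, one of the two trajectories may be taken to be zero. Accordingly, a {\em state representation} of $\B$ of {\em size} $r$ is a linear differential system $\F\subseteq\U^q\times\U^r$ that projects onto $\B$ and satisfies the following condition:

\smallskip
(S) if $(w,x)\in\F$ is smooth, $\Omega\subseteq\R^n$ is open and $x$ vanishes on the boundary of $\Omega$, then $(1_\Omega w,1_\Omega x)\in\F$.
\smallskip

\noindent
The representation is {\em observable} if $x=X(\partial)w$ on $\F$ for some polynomial matrix $X$. (For $n=1$, these are the state maps of Rapisarda and Willems \cite{RaW}.) We write $\sigma(\B)$ for the least size of a state representation, and $\so(\B)$ for the least size of an observable one.

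Every model (\ref{first}) satisfies (S), and the converse was conjectured in \cite{W2}. A result of that type holds for discrete 2D systems \cite{RW1}. For PDEs, Rocha and Willems \cite{RW2} found a counterexample and turned to a stronger property (see also \cite{RW3}). Conditions for concatenability were studied by Rapisarda and van der Schaft \cite{RS}. We know of no earlier work on the least size that the axiom allows when $n\geq2$.

We show that, for large classes of systems, the one-dimensional answer remains true up to an additive term at most $n-1$, and that this term has a topological origin. Let $\delta=\delta(\B)$ be the McMillan degree (see Section 2). The results are as follows.

1) Every system of order $d$ in $q$ unknowns has an explicit observable state representation of size at most $qd+n-1$ (Theorem 1 and Corollary 1).

2) We have
$$
\delta\leq\sigma(\B)\leq\delta+n-1
$$
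for all scalar equations, all square column reduced systems, all square systems with hypoelliptic determinant, and all controllable systems with one input (Theorem 2 and Corollary 2). Some hypothesis is necessary (Example 5).

3) Let $\B$ be the system $R(\partial)y=u$, with signals $(y,u)$, where $R$ is column elliptic with column degrees $e_j$. Suppose that $k=\sum\lfloor e_j/2\rfloor$ is positive. For $n\leq9$,
$$
\sigma(\B)=\delta-k+n\circ k,
$$
where $n\circ k$ is the Hopf--Stiefel number. For every $n$, we have $\sigma(\B)=\delta$ if and only if $n$ does not exceed the Hurwitz--Radon number of $k$, and the value $\delta+n-1$ occurs. If $R$ is square, the same statements hold for $\so(\Ker R(\partial))$ (Theorem 3).

4) Two features of the classical theory are lost. For a generic single-input system of high order with $n\geq2$, no state representation of least size is observable (Theorem 4). For a generic scalar equation of high order with $n\geq3$, none has the form (\ref{first}) (Theorem 5).

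For instance, a scalar equation of order $10$ in four variables has a state with $13$ components, while its minimal proper KW-model has $3640$.

{\em Remark}. Our constructions satisfy (S) for all open sets, and our lower bounds use (S) only for half-spaces. Hence the results do not depend on how much regularity is demanded of an interface.

We denote by $1_\Omega$ the indicator function of $\Omega$, by $\bd\Omega$ its boundary, and by $\Delta$ the Laplacian. For a sequence $e=(e_1,\ldots,e_m)$ of nonnegative integers, set
$$
|e|=\sum_j e_j,\qquad k(e)=\sum_j\lfloor e_j/2\rfloor .
$$
If a matrix $R$ has column degrees $e$, let $R^{lc}$ be the matrix obtained by keeping only the terms of degree $e_j$ in the $j$th column. We call $R$ {\em column reduced} if $R^{lc}$ has full column rank over $\R(s)$. We call it {\em column elliptic} if $R^{lc}(\xi)$ has full column rank for all $0\neq\xi\in\R^n$. Polynomials are {\em coprime} if they have no common nonconstant factor.

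\section{Preliminaries}

The module of $\B=\Ker R(\partial)$ is the quotient $A$ of $S^{1\times q}$ by the row module of $R$. One has $\B=\mathrm{Hom}(A,\U)$, and the smooth trajectories form $\mathrm{Hom}(A,C^\infty)$. By the fundamental principle, both functors are exact and faithful on finitely generated modules (see Oberst \cite{O}).

It follows that the image of $\B$ under an operator $Q(\partial)$ is a linear differential system. Its module is the submodule of $A$ generated by the rows of $Q$, and each of its smooth trajectories has a smooth preimage in $\B$. A system is controllable if and only if its module is torsion-free (Pillai and Shankar \cite{PS}). The number of inputs is the rank of the module.

A {\em line} is a pair $\lambda=(\eta,\xi)\in\R^n\times\R^n$ with $\xi\neq0$. Put $R_\lambda(\zeta)=R(\eta+\zeta\xi)$ and $\B_\lambda=\Ker R_\lambda(D)$, where $D=d/d\tau$. This is a system in one variable $\tau$, and
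$$
v\in\B_\lambda\ \Longleftrightarrow\ e^{\eta\cdot t}v(\xi\cdot t)\in\B .
$$
Let $\theta$ be the indicator function of $\{\tau<0\}$. Taking $\Omega=\{\xi\cdot t<0\}$ in (S), we see that a state representation $\F$ has the following property:
\begin{equation}\label{line}
(v,y)\in\F_\lambda\ \text{smooth},\quad y(0)=0\quad\Longrightarrow\quad(\theta v,\theta y)\in\F_\lambda .
\end{equation}

Let $h$ be the rank of $R$. The matrix of $h\times h$ minors of $R$ has rank one. It is therefore the product of a column with coprime entries and a polynomial row $\pi$. We define the {\em McMillan degree} by
$$
\delta(\B)=\deg\pi .
$$
If $R$ has full row rank, this is the highest degree of its maximal minors. For $n=1$, it is the usual McMillan degree. A generic line, after complexification, misses a given algebraic set of codimension at least 2. Hence $\delta(\B_\lambda)=\delta(\B)$ for all $\lambda$ in a nonempty Zariski open set. In particular, $\delta(\B)$ does not depend on the choice of $R$.

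\begin{lem}\label{section}
Let $\F$ be a linear differential system that projects onto $\B$. Every nonempty Zariski open set of lines contains a line $\lambda$ such that $\F_\lambda$ projects onto $\B_\lambda$.
\end{lem}
{\em Proof}. Let $A\subseteq A'$ be the modules of $\B$ and $\F$. Fix a direction $\xi$ that occurs in the open set, and let $S'\subseteq S$ be the subalgebra generated by the linear forms vanishing on $\xi$. By generic freeness (Theorem 14.4 in \cite{E}), there is $0\neq g\in S'$ such that $(A'/A)_g$ is free over $S'_g$.

Choose $\eta$ so that $\lambda=(\eta,\xi)$ lies in the open set and $g(\eta)\neq0$. The inclusion $A\to A'$ stays injective after tensoring over $S'$ with the residue field at $\eta$. The two resulting modules are those of $\B_\lambda$ and $\F_\lambda$. $\quad\Box$

\medskip
A bilinear map $\beta:\R^n\times\R^k\to\R^l$ is {\em nonsingular} if $\beta(\xi,c)=0$ implies $\xi=0$ or $c=0$. The least possible $l$ is denoted by $n\#k$. The Hopf--Stiefel number $n\circ k$ is the least $l$ such that $(a+b)^l=0$ in $\mathbb{F}_2[a,b]/(a^n,b^k)$. This vanishing means that $\binom li$ is even whenever $l-k<i<n$. Both numbers are $0$ if $k=0$. If $k$ is an odd multiple of $2^{4i+j}$, with $0\leq j\leq3$, its Hurwitz--Radon number is $\rho(k)=8i+2^j$.

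We shall use four classical facts. For the first three, see Shapiro \cite{Sh}, in particular Chapter 12.

(F1) $n\circ k\leq n\#k\leq n+k-1$. The last inequality comes from multiplication of polynomials in one variable.

(F2) $n\#k=n\circ k$ if $n\leq9$.

(F3) $n\#k=k$ if $n\leq\rho(k)$.

(F4) Let $\gamma$ be the tautological line bundle on $\R P^{n-1}$, and let $k\geq1$. The direct sum $k\gamma$ is stably trivial if and only if $n\leq\rho(k)$. This is Adams' computation of the order of $\gamma-1$ in $\widetilde{KO}(\R P^{n-1})$ \cite{A}.

\section{Cauchy data}

We need to know when differentiation commutes with multiplication by $1_\Omega$. For first derivatives the answer is standard.

\begin{lem}\label{cut}
If a smooth function $f$ vanishes on the boundary of an open set $\Omega$, then $\partial_i(1_\Omega f)=1_\Omega\partial_if$ for all $i$.
\end{lem}
{\em Proof}. Let $\varphi$ be a test function. A straight line parallel to the $i$th axis meets $\Omega$ in countably many disjoint intervals, and $f$ vanishes at their finite endpoints. So $\partial_i(f\varphi)$ has integral zero over each of them. By Fubini's theorem, $\int_\Omega\partial_i(f\varphi)=0$. $\quad\Box$

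\medskip
In particular, the models (\ref{first}) satisfy (S). The next lemma says that only the smooth part of a boundary matters.

\begin{lem}\label{wild}
Let $\Omega$ be open, let $f$ be a smooth function vanishing on $\bd\Omega$, and let $d\geq1$. Suppose that the derivatives of $f$ of order less than $d$ vanish on every piece of smooth hypersurface contained in $\bd\Omega$. Then
$$
\partial^\alpha(1_\Omega f)=1_\Omega\partial^\alpha f\qquad(|\alpha|\leq d).
$$
\end{lem}
{\em Proof}. Let $\Gamma$ be the set of points that have no neighborhood on which $1_\Omega$ is almost everywhere constant. It is a closed subset of $\bd\Omega$. Let $\Omega'$ be the open set of points near which $1_\Omega=1$ almost everywhere. Then $1_{\Omega'}=1_\Omega$ almost everywhere, and $\bd\Omega'\subseteq\Gamma$. By Lemma \ref{cut}, applied repeatedly to $\Omega'$, it is enough to show that the derivatives of $f$ of order less than $d$ vanish on $\Gamma$.

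Let $\Gamma_0$ be the set of points of $\Gamma$ near which $\Gamma$ is a smooth hypersurface, and put $\Gamma_1=\Gamma\setminus\overline{\Gamma_0}$. On $\overline{\Gamma_0}$, the assertion follows from the hypothesis by continuity.

We claim that if a smooth function $g$ vanishes on $\Gamma_1$, then so does its gradient. Suppose that $\nabla g(t)\neq0$ at some $t\in\Gamma_1$. Choose a neighborhood $O$ of $t$, disjoint from $\overline{\Gamma_0}$, in which $\{g=0\}$ is a smooth hypersurface dividing $O$ into two connected parts. Neither part meets $\Gamma$, so $1_\Omega$ is almost everywhere constant on each. The two constants differ, because $t\in\Gamma$. Hence $\Gamma\cap O=\{g=0\}\cap O$. This gives $t\in\Gamma_0$, a contradiction.

By the claim and induction, all derivatives of $f$ vanish on $\Gamma_1$. $\quad\Box$

\medskip
We now come to the main construction. Fix $e=(e_1,\ldots,e_m)$, put $k=k(e)$, and choose a nonsingular bilinear map
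$$
\beta:\R^n\times\R^k\to\R^{n\#k},\qquad\beta(\xi,c)=\sum_i\xi_i\beta_ic,
$$
where the $\beta_i$ are constant matrices. For $\ell\in\U^m$, form the vectors
$$
U\ell=(\Delta^i\ell_j)_{2i<e_j},\qquad V\ell=(\Delta^i\ell_j)_{2i+1<e_j}.
$$
They have $|e|-k$ and $k$ components respectively, and every component of $V\ell$ is a component of $U\ell$. Define
\begin{equation}\label{C}
C_e(\partial)\ell=\Big(U\ell,\ \sum_{i=1}^n\beta_i\,\partial_iV\ell\Big).
\end{equation}
This operator has $|e|-k+n\#k$ components, and it involves only derivatives of $\ell_j$ of order less than $e_j$.

The first block detects the normal derivatives of even order. The second detects all those of odd order at once, which is why the excess $n\#k-k\leq n-1$ is paid only once. It relies on the familiar fact that a first order operator with injective symbol determines normal derivatives (see, for example, \cite{FK}).

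\begin{lem}\label{key}
Let $\ell$ be smooth and $\Omega$ open. If $C_e(\partial)\ell$ vanishes on $\bd\Omega$, then
$$
\partial^\alpha(1_\Omega\ell_j)=1_\Omega\partial^\alpha\ell_j\qquad(|\alpha|\leq e_j,\ \ j=1,\ldots,m).
$$
\end{lem}
{\em Proof}. Let $H\subseteq\bd\Omega$ be a piece of smooth hypersurface, with unit normal $\nu$. Since $V\ell=0$ on $H$, we have $\partial_iV\ell=\nu_i\,\partial_\nu V\ell$ there. The second block of (\ref{C}) therefore equals $\beta(\nu,\partial_\nu V\ell)$ on $H$. By nonsingularity, all first derivatives of $V\ell$ vanish on $H$.

We show by induction on $i<e_j$ that the derivatives of $\ell_j$ of order $i$ vanish on $H$. Suppose that this is known for all lower orders. Then $\ell_j$ is locally divisible by the $i$th power of a defining function of $H$. So there is a function $c$ on $H$ such that
$$
\partial^\alpha\ell_j=c\,\nu^\alpha\ \ \text{on } H\qquad(|\alpha|=i).
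$$
If $i$ is even, then $c=\Delta^{i/2}\ell_j$ is a component of $U\ell$. If $i$ is odd, then $c\nu$ is the gradient of the component $\Delta^{(i-1)/2}\ell_j$ of $V\ell$. In both cases $c=0$.

If $e_j\geq1$, then $\ell_j$ is a component of $U\ell$. It thus vanishes on $\bd\Omega$, and Lemma \ref{wild} applies. If $e_j=0$, there is nothing to prove. $\quad\Box$

\section{State representations of small size}

\begin{thm}
Let $\B=\{Q(\partial)\ell\ |\ \ell\in\U^m,\ P(\partial)\ell=0\}$, where the $j$th columns of $P$ and $Q$ have degree at most $e_j$. Put $k=k(e)$. Then
$$
\F=\{(Q(\partial)\ell,\ C_e(\partial)\ell)\ |\ P(\partial)\ell=0\}
$$
is a state representation of $\B$. Its size is
$$
|e|-k+n\#k\ \leq\ |e|+n-1 .
$$
\end{thm}
{\em Proof}. By Section 2, $\F$ is a linear differential system, and it projects onto $\B$. Let $(w,x)\in\F$ be smooth, with $x=0$ on $\bd\Omega$. This trajectory comes from a smooth $\ell\in\Ker P(\partial)$. Lemma \ref{key} gives
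$$
P(\partial)(1_\Omega\ell)=0,\qquad Q(\partial)(1_\Omega\ell)=1_\Omega w,\qquad C_e(\partial)(1_\Omega\ell)=1_\Omega x .
$$
Thus (S) holds. The inequality follows from (F1). $\quad\Box$

\medskip
Taking $P=R$ and $Q=I$, we obtain a statement about arbitrary systems.

\begin{cor}
If $R$ has column degrees $e$ and $k=k(e)$, then
$$
\so(\Ker R(\partial))\leq|e|-k+n\#k .
$$
In particular, every system of order $d$ in $q$ unknowns has an observable state representation of size at most $qd+n-1$.
\end{cor}

{\em Example 1}. Let $n=2$, and take for $\beta$ the multiplication of complex numbers. Every scalar equation of order 4 has the state
$$
x=(w,\ \Delta w,\ \partial_1w-\partial_2\Delta w,\ \partial_2w+\partial_1\Delta w).
$$
Its minimal proper KW-model has $24$ state variables.

\section{Comparison with the McMillan degree}

\begin{lem}\label{lower}
For every linear differential system, $\sigma(\B)\geq\delta(\B)$.
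\end{lem}
{\em Proof}. Let $\F$ be a state representation of size $r$, and put $\delta=\delta(\B)$. By Lemma \ref{section}, there is a line $\lambda$ such that $\delta(\B_\lambda)=\delta$ and $\F_\lambda$ projects onto $\B_\lambda$.

By the one-dimensional theory \cite{W1}, after a permutation of the components of $v=(v_1,v_2)$, the system $\B_\lambda$ has a representation
$$
z'=Fz+Gv_1,\qquad v_2=Hz+Jv_1 .
$$
Here $z$ has $\delta$ components and is obtained from $v$ by a differential operator.

Let $(v,y)\in\F_\lambda$ be smooth, with $y(0)=0$. By (\ref{line}), $\theta v\in\B_\lambda$. The state of $\theta v$ equals $z$ for $\tau<0$ and vanishes for $\tau>0$. It is continuous, since the input $\theta v_1$ is locally bounded. Hence $z(0)=0$.

Thus, on smooth trajectories of $\F_\lambda$, the vector $z(0)$ is a linear function of $y(0)$. It takes all values in $\R^\delta$, and so $r\geq\delta$. $\quad\Box$

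\medskip
Recall that if $f\in S$ is hypoelliptic, then all distribution solutions of $f(\partial)u=0$ are smooth. Elliptic polynomials and the symbol of the heat operator are examples.

\begin{thm}
The inequalities
$$
\delta(\B)\leq\sigma(\B)\leq\delta(\B)+n-1
$$
hold in each of the following cases:

(a) $\B=\Ker R(\partial)$, where $R$ is square and column reduced;

(b) $\B=\Ker R(\partial)$, where $R$ is square and $\det R$ is hypoelliptic;

(c) $\B=\im Q(\partial)$, where $Q$ is column reduced and its maximal minors are coprime.\\
In case (a), which includes every nonzero scalar equation, they also hold for $\so(\B)$.
\end{thm}
{\em Proof}. The lower bound is Lemma \ref{lower}.

(a) If $e$ are the column degrees of $R$, then $\delta(\B)=\deg\det R=|e|$. Apply Corollary 1.

(b) Put $f=\det R$. We may assume that $f$ is nonconstant, since otherwise $\B=0$. Let $T$ be the multiplicative set of polynomials coprime with $f$. The ring $T^{-1}S$ is a principal ideal domain. The Smith form of $R$ over it gives an isomorphism
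$$
T^{-1}A\simeq\bigoplus_jT^{-1}(S/f_jS),\qquad f_j\in S,\quad\prod_jf_j=f .
$$
No element $g\in T$ is a zero divisor on $A$. Indeed, if $ga=bR$ for polynomial rows $a$ and $b$, then $g\,a\,\mathrm{adj}(R)=fb$. Hence $g$ divides $b$, and $a$ is in the row module of $R$. Likewise, $g$ is not a zero divisor on $S/f_jS$. After clearing denominators, we therefore get an embedding $A\to\bigoplus_jS/f_jS$. This means that, for some polynomial matrix $Q$,
$$
\B=\{Q(\partial)\ell\ |\ f_j(\partial)\ell_j=0\ \text{for all } j\}.
$$

Put $e_j=\deg f_j$, so that $|e|=\delta(\B)$, and define $\F$ as in Theorem 1. We have no bound on the degrees of $Q$, so (S) has to be checked again.

Let $\ell$ be a smooth solution with $C_e(\partial)\ell=0$ on $\bd\Omega$. By Lemma \ref{key}, $f_j(\partial)(1_\Omega\ell_j)=0$. Since $f_j$ divides $f$, the function $1_\Omega\ell$ agrees almost everywhere with a smooth function $\tilde\ell$. Now, the gradient of a smooth function vanishes almost everywhere on the zero set of that function. By induction, all derivatives of $\tilde\ell$ vanish almost everywhere outside $\Omega$. Hence $\partial^\alpha\tilde\ell=1_\Omega\partial^\alpha\ell$ for every $\alpha$, and (S) follows.

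(c) Let $e$ be the column degrees of $Q$. Apply Lemma \ref{section} to the system of all pairs $(Q(\partial)\ell,\ell)$. We get a line $\lambda$ such that $\B_\lambda=\im Q_\lambda(D)$, $\delta(\B_\lambda)=\delta(\B)$, and $Q_\lambda$ is column reduced, with column degrees $e$ and with coprime maximal minors. Then $Q_\lambda$ is a minimal basis in the sense of Forney \cite{F}, and so $\delta(\B_\lambda)=|e|$. Apply Theorem 1 with $P=0$. $\quad\Box$

\begin{cor}
If $\B$ is controllable and has $m$ inputs, then
$$
\delta(\B)\leq\sigma(\B)\leq m\,\delta(\B)+n-1 .
$$
\end{cor}
{\em Proof}. Choose $q-m$ independent rows of $R$. Cramer's rule gives a $q\times m$ matrix $Q$ of rank $m$, with $RQ=0$, whose nonzero entries are maximal minors of these rows, up to sign. These minors are the entries of $\pi$ multiplied by a common factor. After dividing by that factor, we have $\deg Q\leq\delta(\B)$.

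Since $A$ is torsion-free of rank $m$, the map $A\to S^{1\times m}$ induced by $Q$ is injective. Hence $\B=\im Q(\partial)$, and Theorem 1 applies. $\quad\Box$

\medskip
{\em Example 2}. The Stokes system $\Delta v=\nabla p$, $\mathrm{div}\,v=0$ is not column reduced. Its determinant is $\pm\Delta^n$, and case (b) gives $2n\leq\sigma\leq3n-1$.

\section{Minimality}

For a polynomial matrix $R$ with $m$ columns, let
$$
\G(R)=\{(y,u)\ |\ R(\partial)y=u\}.
$$
The following lemma allows us to treat an arbitrary state representation of $\G(R)$ as if it were observable.

If a rational matrix $X$ is regular at $\eta\in\R^n$, then $X(\partial)$ acts on polynomial vectors multiplied by $e^{\eta\cdot t}$. It does so through the Taylor series of $X$ at $\eta$, of which only finitely many terms contribute.

\begin{lem}\label{local}
Let $\F$ be a state representation of $\G(R)$ of size $r$. There are $\eta\in\R^n$ and a rational $r\times m$ matrix $X$, regular at $\eta$, such that
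$$
(y,\ R(\partial)y,\ X(\partial)y)\in\F
$$
whenever $y$ is a polynomial vector multiplied by $e^{\eta\cdot t}$.
\end{lem}
{\em Proof}. The module of $\G(R)$ is $S^{1\times m}$, and it is contained in the module $A'$ of $\F$. By linear algebra over $\R(s)$, the inclusion $S^{1\times m}\subseteq\R(s)^{1\times m}$ extends to a homomorphism $A'\to\R(s)^{1\times m}$. Let the rows of $X$ be the images of the generators that correspond to the state variables. Choose $\eta$ at which $X$ is regular.

The image of $A'$ then lies in $S_\eta^{1\times m}$, where $S_\eta$ is the local ring at $\eta$. A vector $y$ of the stated form defines a homomorphism $S_\eta^{1\times m}\to C^\infty$. The composite $A'\to C^\infty$ is the required trajectory. $\quad\Box$

\begin{thm}
Let $R$ be column elliptic, with column degrees $e=(e_1,\ldots,e_m)$, and suppose that $k=k(e)\geq1$. Let $N$ be one of the following numbers:

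(i) $\sigma(\G(R))$;

(ii) $\so(\Ker R(\partial))$, provided that $R$ is square.\\
In both cases the system has McMillan degree $\delta=|e|$, and
\begin{equation}\label{bounds}
\delta-k+n\circ k\ \leq\ N\ \leq\ \delta-k+n\#k .
\end{equation}
Moreover:

(a) $N=\delta-k+n\circ k$ if $n\leq9$;

(b) $N=\delta+n-1$ if $\binom{n+k-2}{n-1}$ is odd;

(c) $N=\delta$ if and only if $n\leq\rho(k)$;

(d) $N=m+n\#m$ if all $e_j=2$ and, in case (ii), $R=R^{lc}$.
\end{thm}
{\em Proof}. All minors of $R$ have degree at most $|e|$, and some $m\times m$ minor has degree $|e|$. This gives the value of $\delta$. The upper bound in (\ref{bounds}) is Corollary 1, applied to $[R\ \ {-I}]$ or to $R$.

Let $\F$ be a state representation of size $r$, observable in case (ii). We shall embed a vector bundle on $\R P^{n-1}$ into the trivial bundle of rank $r$.

In case (i), take $\eta$ and $X$ from Lemma \ref{local}. In case (ii), put $\eta=0$ and let $x=X(\partial)w$ be the state. Let $\xi$ be a unit vector, and put $\lambda=(\eta,\xi)$. We have
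\begin{equation}\label{ode}
R_\lambda(D)v=R^{lc}(\xi)\,(v_j^{(e_j)})_j+E(\xi)\,(v_j^{(i)})_{i<e_j},
\end{equation}
where the matrix $E(\xi)$ depends polynomially on $\xi$.

Given $c=(c_{ij})_{0\leq i<e_j}\in\R^\delta$, define a function $v=v_{\xi,c}$ with $v_j^{(i)}(0)=c_{ij}$ as follows. In case (i), $v_j$ is a polynomial of degree less than $e_j$. In case (ii), $v$ is the solution of $R_\lambda(D)v=0$. It exists and is unique, because $R^{lc}(\xi)$ is invertible. In either case, the function
$$
y_{\xi,c}(t)=e^{\eta\cdot t}v_{\xi,c}(\xi\cdot t)
$$
determines a smooth trajectory of $\F$ with state $X(\partial)y_{\xi,c}$. This state is $e^{\eta\cdot t}$ times a function of $\xi\cdot t$. Set
$$
\Phi(\xi)c=(X(\partial)y_{\xi,c})(0)\in\R^r .
$$
The map $\Phi(\xi)$ is linear and depends continuously on $\xi$.

We claim that $\Phi(\xi)$ is injective. If $\Phi(\xi)c=0$, then (\ref{line}) gives $R_\lambda(D)(\theta v)=\theta R_\lambda(D)v$, which is a locally bounded function. Apply (\ref{ode}) to $\theta v$, and multiply by a left inverse of $R^{lc}(\xi)$. We find that the vector of distributions $z=((\theta v_j)^{(i)})_{i<e_j}$ satisfies an equation $z'=Fz+b$, with $F$ constant and $b$ locally bounded. So $z$ is continuous. Its limits at $0$ from the left and from the right are $c$ and $0$. Hence $c=0$, as claimed.

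Put $\bar c=((-1)^ic_{ij})$. Then $y_{-\xi,\bar c}=y_{\xi,c}$, and therefore
$$
\Phi(-\xi)\bar c=\Phi(\xi)c .
$$
The involution $c\mapsto\bar c$ changes the sign of exactly $k$ coordinates. Consequently, $\Phi$ descends to a bundle monomorphism $(\delta-k)\varepsilon\oplus k\gamma\to r\varepsilon$ on $\R P^{n-1}$, where $\varepsilon$ is the trivial line bundle. Thus there is a bundle $W$ of rank $g=r-\delta$ such that
\begin{equation}\label{bundle}
(\delta-k)\varepsilon\oplus k\gamma\oplus W\simeq r\varepsilon .
\end{equation}

We can now apply the classical argument of Stiefel. Tensor (\ref{bundle}) with $\gamma$. It follows that the total Stiefel--Whitney class of $W\otimes\gamma$ is $(1+a)^{g+k}$ in $H^*(\R P^{n-1};\mathbb{F}_2)=\mathbb{F}_2[a]/(a^n)$. As this bundle has rank $g$, the coefficient $\binom{g+k}{i}$ is even for $g<i<n$. Hence $g+k\geq n\circ k$. This is the lower bound in (\ref{bounds}).

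Statement (a) follows from (F2). If $\binom{n+k-2}{n-1}$ is odd, then $n\circ k=n+k-1$, and (b) follows from (F1).

If $r=\delta$, then $k\gamma$ is stably trivial by (\ref{bundle}), and (F4) gives $n\leq\rho(k)$. The converse follows from (F3). This proves (c).

In the situation of (d), we have $k=m$ and $v_{\xi,c}=c_0+c_1\tau$ with $c_0,c_1\in\R^m$. Therefore
$$
\Phi(\xi)c=X(\eta)c_0+\sum_i\xi_i\frac{\partial X}{\partial s_i}(\eta)\,c_1 .
$$
Since $\Phi(\xi)$ is injective, $X(\eta)$ has rank $m$. For the same reason, the second term, taken modulo the image of $X(\eta)$, is a nonsingular bilinear map $\R^n\times\R^m\to\R^{r-m}$. So $r\geq m+n\#m$, which matches the upper bound. $\quad\Box$

\begin{cor}
For $n\leq9$ and every $e$, there is a system as in Theorem 1 for which the representation constructed there has the least size among all state representations.
\end{cor}
{\em Proof}. Take $\G(R)$, where $R(\partial)y$ consists of all $\partial^\alpha y_j$ with $|\alpha|=e_j$. Use Theorem 3(a) if $k(e)\geq1$, and Lemma \ref{lower} if $k(e)=0$. $\quad\Box$

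\medskip
{\em Example 3}. The Poisson equation $\Delta y=u$ defines a controllable system with one input and $\delta=2$. By (b), $\sigma=n+1$. More generally, $\sigma=\delta+n-1$ for the equation $\Delta^ky=u$ whenever $k-1$ is divisible by a power of 2 that is at least $n$. So the constant $n-1$ in Theorem 2 and Corollary 2 cannot be lowered for any $n$.

{\em Example 4}. Consider the Lam\'e system
$$
\mu\Delta y+(\kappa+\mu)\nabla\mathrm{div}\,y=u\qquad(\mu>0,\ \kappa+2\mu>0),
$$
where the body force $u$ is a signal. Here $\delta=2n$, and $\sigma=n+n\#n$ by (d). By (c), the McMillan degree is attained exactly for $n=1,2,4,8$. For $n=3$, the least size is 7, and $(y,\mathrm{div}\,y,\mathrm{curl}\,y)$ is a state of this size.

{\em Example 5}. Let $R$ be the row of all monomials of degrees $1,\ldots,d$. Then $\delta(\G(R))=d$, but
$$
\sigma(\G(R))\geq\binom{n+d}{d}-1 .
$$
Indeed, let $X$ and $\eta$ be as in Lemma \ref{local}, and suppose that $X(\eta)c=0$ with $c\neq0$. The trajectory with $y=ce^{\eta\cdot t}$ then has state zero. The polynomial $f=Rc$ is nonconstant on some line $\lambda=(\eta,\xi)$. So $f_\lambda(D)\theta$ is not a function, contrary to (\ref{line}). Hence $X(\eta)$ is injective. Thus, for $n\geq2$, the upper bound of Theorem 2 does not extend to all systems.

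\section{Observability and first order}

When $n=1$, a state representation of least size is observable and of first order. Both properties fail in higher dimensions.

\begin{thm}
Let $n\geq2$, $p\geq1$ and $d\geq1$. Let $R$ be a $p\times(p+1)$ matrix of degree $d$ whose homogeneous part $R_d$ of degree $d$ has coprime maximal minors, as is generically the case. Then $\B=\Ker R(\partial)$ satisfies
$$
pd\leq\sigma(\B)\leq pd+n-1,\qquad(p+1)d\leq\so(\B)\leq(p+1)d+n-1 .
$$
In particular, if $d\geq n$, no state representation of least size is observable.
\end{thm}
{\em Proof}. Let $\mu$ and $\mu^0$ be the columns of signed maximal minors of $R$ and $R_d$. Then $\mu$ has degree $pd$ and leading part $\mu^0$, so its entries are also coprime.

If $c$ is a polynomial row with $c\mu=0$, then $c=aR$ for a rational row $a$. By Cramer's rule, $\mu_ja$ is polynomial for every $j$, and hence $a$ is polynomial. It follows that $\B=\im\mu(\partial)$ and $\delta(\B)=pd$. Theorem 2(c) and Corollary 1 now give all the inequalities except the lower bound for $\so(\B)$.

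Let $x=X(\partial)w$ be an observable state of size $r$. Put $b=X\mu$ and $l=\deg b$. (We have $b\neq0$, since $\sigma(\B)>0$.) Adding combinations of rows of $R$, we may assume that every row of $X$ has least possible degree. Let $c^0$ be the leading part of a nonzero row $c$ of $X$. If $c^0\mu^0=0$, the argument above gives $c^0=aR_d$ with $a$ homogeneous, and $c-aR$ has lower degree than $c$. This is impossible. Hence $\deg c\mu=\deg c+pd$, and
\begin{equation}\label{degX}
\deg X\leq l-pd .
\end{equation}

By Lemma \ref{section}, we can choose $\lambda$ so that $\F_\lambda$ consists of the pairs $(\mu_\lambda(D)\ell,b_\lambda(D)\ell)$, the entries of $\mu_\lambda$ are coprime, and $\deg b_\lambda=l$. Let $\ell$ be smooth, with $(b_\lambda(D)\ell)(0)=0$. By (\ref{line}), there is a distribution $\tilde\ell$ such that
$$
\mu_\lambda(D)\tilde\ell=\theta\,\mu_\lambda(D)\ell,\qquad b_\lambda(D)\tilde\ell=\theta\,b_\lambda(D)\ell .
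$$
By the first equation and B\'ezout's identity, $\tilde\ell=\theta\ell$ away from $0$. The right-hand side of the second equation is continuous, so $\tilde\ell$ is of class $C^l$. Hence $\ell^{(i)}(0)=0$ for $0\leq i\leq l$.

This shows that the entries of $b_\lambda$ span the space of all polynomials of degree at most $l$. Therefore $r\geq l+1$. On the other hand, by (\ref{degX}), these entries lie in a space of dimension at most $(p+1)(l+1-pd)$. So
$$
(p+1)(l+1-pd)\geq l+1,
$$
that is, $l+1\geq(p+1)d$. $\quad\Box$

\medskip
The inequality in the next theorem is a parameter count, of the kind that is customary for determinantal representations (compare \cite{B}). It is included for the sake of its consequence.

\begin{thm}
Let $f$ be a polynomial of degree $d$ whose $\binom{n+d}{d}$ coefficients are algebraically independent over $\mathbb{Q}$. If a model (\ref{first}) with $r$ state variables represents $\Ker f(\partial)$, then
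$$
((n+1)r+1)^2\geq4\binom{n+d}{d}-4 .
$$
Consequently, for fixed $n\geq3$ and all sufficiently large $d$, no state representation of $\Ker f(\partial)$ of least size has the form (\ref{first}).
\end{thm}
{\em Proof}. The matrix $[K_1\ \cdots\ K_n\ \ L\ \ M]$ has $l=(n+1)r+1$ columns. Its reduced row echelon form has at most $l^2/4$ entries other than $0$ and $1$. Let $\mathbb{K}$ be the field that they generate.

The module of the model is defined over $\mathbb{K}$. By flat base change, so is the annihilator of the generator corresponding to $w$. This annihilator is $fS$. Hence the ratios of the coefficients of $f$ lie in $\mathbb{K}$, and $l^2/4\geq\binom{n+d}{d}-1$.

For $n\geq3$ and large $d$, this forces $r>d+n-1\geq\sigma(\Ker f(\partial))$. $\quad\Box$

\section{Concluding remark}

For the systems of Theorem 2, the state axiom requires at most $n-1$ variables beyond the McMillan degree. The much larger size of KW-models is therefore due to the prescribed form of their equations. We have not determined $\sigma(\B)$ for arbitrary systems, and we make no claim of uniqueness like the one in \cite{L}. By Theorem 3(d), a formula for $\sigma(\B)$ in all dimensions, even for the vector Poisson equation alone, would determine all the numbers $n\#m$. That is a long-standing open problem (see \cite{DL}).

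\end{document}
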